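# A note on parametric maximum flows with a critical node

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider networks in which the capacities of the arcs leaving the source or one further *critical* node are nondecreasing in a parameter, the capacities of the arcs entering the sink or the critical node are nonincreasing, and all other capacities are constant. Scutellà (2007) modified the push-relabel method to compute the maximum flows for $O(n)$ increasing parameter values in $O(nm\log n)$ time, where $n$ and $m$ are the numbers of nodes and arcs. We give a simpler proof: the algorithm of Gallo, Grigoriadis, and Tarjan (1989) is run unchanged on two contracted networks, and the two resulting flows are merged. The time bound improves to $O(nm\log(n^2/m))$.

The argument extends to $k$ critical nodes of the same type, at the cost of a factor $2^k$. For one critical node and affine capacities, we also show that the maximum flow value function has at most $2n-5$ breakpoints and can have $2n-7$. The bound $n-1$ stated by Scutellà therefore needs correction.

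**Keywords** Maximum flow · Parametric arc capacity · Critical node

## Introduction

When the arc capacities of a network depend on a parameter, one often needs a maximum flow and a minimum cut for each of $O(n)$ increasing parameter values, presented on-line. This is the *parametric maximum flow problem*. Gallo, Grigoriadis, and Tarjan (1989) solved it within the time bound of one run of the push-relabel algorithm of Goldberg and Tarjan (1988), assuming that the capacities are nondecreasing on the arcs leaving the source, nonincreasing on the arcs entering the sink, and constant elsewhere. McCormick (1999) and Granot et al. (2012) obtained results of this kind for wider classes of networks with nested minimum cuts.

Arai, Ueno, and Kajitani (1993) placed nondecreasing capacities on the arcs incident to a node $u$ other than the source and the sink. Their idea is to contract $u$ once into the source and once into the sink. The smaller of the two maximum flow values is the value for the original network. This gives cuts and values, but not flows, since neither contracted network enforces conservation at $u$.

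Scutellà (2007) allowed the capacities to vary at the source, at the sink and at $u$, with those leaving $u$ nondecreasing and those entering $u$ nonincreasing. She used the two contractions for the cuts. For the flows she designed a variant of push-relabel in which $u$ acts as a second destination. Its analysis shows that suitably raised distance labels stay valid, that they enforce an order of priority among the three terminals, and that two cuts are saturated at once. A second phase, using dynamic trees, restores conservation at $u$. The result is her Theorem 2.4, the bound $O(nm\log n)$. We know of no other proof of it. Solving each instance separately by the recent near-linear algorithm of Wice (2026) does not give this bound: that algorithm is randomized, needs integral capacities, and has further logarithmic factors.

Here we will show that the two contractions already provide the flows. Suppose, by symmetry, that contracting $u$ into the sink gives the smaller value. The corresponding flow leaves some excess at $u$. The difference between the two flows is then a preflow out of $u$ that delivers at least this amount to the sink. So the excess can be sent to the sink along that difference.

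This observation replaces the modified algorithm and its analysis. It involves no distance labels and no new amortization. The only algorithmic result we use without proof is that of Gallo et al., for networks with no critical node, on which Scutellà's proof also builds.

Two further debts should be recorded. Combining two maximum flows so as to keep a feature of each is a classical idea, and the closest result we know is that of Minieka (1973) on departure and arrival patterns. To extract a flow from a preflow we use the node elimination method of Babenko and Karzanov (2007), for which we include a proof.

Section 1 recalls these tools. Section 2 treats the cuts and then the flows. The proof of the main result, Theorem 2.3, does not use the breakpoint analysis of Section 2.1.

## 1 The parametric maximum flow problem

### 1.1 Flows and preflows

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m\ge n$ arcs, a source $s$, a sink $t$ and nonnegative real capacities $c$. For a function $x$ on the arcs, the *excess* of a node $v$ is

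$$e_x(v)=\sum_{(w,v)}x(w,v)-\sum_{(v,w)}x(v,w).$$

A *flow* satisfies $0\le x\le c$ and has zero excess outside $\{s,t\}$. Its value is $e_x(t)=-e_x(s)$. A *cut* $(X,Y)$ is a partition of $V$ with $s\in X$ and $t\in Y$, and $c(X,Y)$ is the total capacity of the arcs from $X$ to $Y$. The maximum flow value equals the minimum cut capacity (Ford and Fulkerson, 1962).

Arcs entering $s$ or leaving $t$ count in no cut, so we delete them. Arithmetic operations, comparisons and capacity evaluations take unit time. In time bounds, $\log z$ means $\max\{1,\log_2 z\}$.

A *preflow from $u$* is a nonnegative function on the arcs whose excess is nonnegative at every node other than $u$. It is standard that a preflow contains a flow. The following form of this fact adapts Babenko and Karzanov (2007, Section 5).

**Lemma 1.1.** *Let $y$ be a preflow from $u$ in a digraph with at most $n$ nodes and $m$ arcs. Let $t\ne u$ and $0\le\delta\le e_y(t)$. In $O(m\log(n^2/m))$ time one can find $p$ with $0\le p\le y$, $e_p(t)=\delta$, $e_p(u)=-\delta$, and zero excess elsewhere. The procedure uses an $n\times n$ table, which is initialized once for all calls.*

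**Proof:** Add up parallel arcs; at the end, $p$ is shared out among them. Regard $y$ as a function on pairs of distinct nodes, and call a pair an arc when $y$ is positive on it.

Eliminate the nodes other than $u,t$ one by one, always choosing such a node $v$ with the fewest incident arcs. While there is an arc $(v,b)$, there is also an arc $(a,v)$, because $e_y(v)\ge0$. *Split* them: subtract $\varepsilon=\min\{y(a,v),y(v,b)\}$ from both and, if $a\neq b$, add $\varepsilon$ to $y(a,b)$. No excess changes. When no arc leaves $v$, delete $v$ and its entering arcs. This lowers the excess of no remaining node.

When only $u$ and $t$ are left, $y(u,t)\ge e_y(t)\ge\delta$. Set $p(u,t)=\delta$ and $p=0$ elsewhere, and undo the operations in reverse order. On undoing a split with $a\ne b$, move $\min\{\varepsilon,p(a,b)\}$ units of $p$ from $(a,b)$ to the path $a,v,b$. This preserves $e_p$ and the inequalities $0\le p\le y$.

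A split destroys an arc at $v$ and creates at most one arc, which is not at $v$. So there are never more than $m$ arcs, and eliminating $v$ takes $O(1+\deg v)$ time. Here we keep adjacency lists, keep the nodes in buckets by degree, and locate $(a,b)$ through the table, whose used entries are cleared afterwards. When $r$ nodes remain to be eliminated, $\deg v\le\min\{2r+2,\,2m/r\}$. Summing the first bound over $r\le\sqrt m$ and the second over $\sqrt m<r\le n$ gives the claimed time. □

### 1.2 Monotone networks

Let the capacities $c_\lambda$ depend on a real parameter $\lambda$. Call the network *monotone* if, for all $v,w\notin\{s,t\}$, the capacity $c_\lambda(s,v)$ is nondecreasing, $c_\lambda(v,t)$ is nonincreasing and $c_\lambda(v,w)$ is constant. An arc $(s,t)$ is simply saturated, so its capacity needs no restriction.

**Theorem 1.1** (Gallo, Grigoriadis, and Tarjan, 1989). *Given a monotone network and values $\lambda_1<\dots<\lambda_h$ on-line, one can compute a maximum flow and a minimum cut $(X_i,Y_i)$ for each $\lambda_i$, with $X_1\subseteq\dots\subseteq X_h$. For $h=O(n)$ the total time is $O(nm\log(n^2/m))$. If the capacities are affine, the maximum flow value function and all its breakpoints can be computed within the same bound.*

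## 2 Networks with a critical node

Fix a *critical node* $u\ne s,t$, and call the nodes outside $\{s,t,u\}$ *ordinary*. We will assume that, for all ordinary nodes $v,w$:

- $c_\lambda(s,v)$ and $c_\lambda(u,v)$ are nondecreasing;
- $c_\lambda(v,t)$ and $c_\lambda(v,u)$ are nonincreasing;
- $c_\lambda(v,w)$ is constant.

Arcs among $s,t,u$ are unrestricted. This class contains the networks of Scutellà (2007).

Define two networks, adding up the capacities of parallel arcs:

- $G^+$ is obtained by deleting the arcs entering $u$ and identifying $u$ with $s$;
- $G^-$ is obtained by deleting the arcs leaving $u$ and identifying $u$ with $t$.

Both are monotone. Let $\alpha$ and $\beta$ be their respective maximum flow values. The cuts of $G^+$ correspond to the cuts of $G$ with $u\in X$, and those of $G^-$ to the cuts with $u\in Y$. Corresponding cuts have equal capacities. Hence the maximum flow value of $G$ is

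$$\kappa=\min\{\alpha,\beta\},\tag{1}$$

and a minimum cut of whichever network attains this minimum is a minimum cut of $G$.

### 2.1 Cuts and breakpoints

Applying Theorem 1.1 to $G^+$ and $G^-$ gives Scutellà's relaxed nesting property at once. This is her argument, following Arai et al.

**Theorem 2.1.** *For any finite set of parameter values, there are minimum cuts of $G$ whose source sides form two chains under inclusion. The members of one chain contain $u$, and those of the other do not.*

**Corollary 2.1.** *On an interval where the capacities are affine, $\kappa$ has at most $2n-5$ breakpoints. They can be computed in $O(nm\log(n^2/m))$ time.*

**Proof:** Choose a parameter value in the interior of each linear piece of the concave function $\kappa$. A minimum cut at that value has capacity equal to $\kappa$ on the whole piece, so different pieces give different cuts. There are $n-3$ ordinary nodes, so each chain of Theorem 2.1 has at most $n-2$ distinct members. Thus there are at most $2n-4$ pieces. To find them, compute $\alpha$ and $\beta$ by Theorem 1.1 and take their minimum. □

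Corollary 2.1 of Scutellà (2007) states the bound $n-1$, although its proof concludes only $O(n)$. The stated bound is false.

**Example 2.1.** Let $q\ge1$, $K=q+1$ and $\lambda\in[-K,K]$. Take ordinary nodes $w,v_1,\dots,v_q$, so that $n=q+4$, with capacities

$$c(s,v_i)=K+\lambda,\qquad c(v_i,t)=K,\qquad c(u,v_i)=c(v_i,u)=i,$$

$$c(s,w)=4qK,\qquad c(w,u)=2q(K-\lambda),\qquad c(u,t)=2qK.$$

Once the side of $u$ is fixed, each ordinary node is placed independently on its cheaper side. Therefore

$$\alpha=3qK+\sum_{i=1}^q\min\{\lambda+i,0\},\qquad \beta=3qK-2q\lambda+\sum_{i=1}^q\min\{\lambda,i\}.$$

For $\lambda\le0$ we have $\alpha\le3qK\le\beta$, and for $\lambda\ge0$ we have $\beta\le3qK=\alpha$. So $\kappa$ has a breakpoint at every integer from $-q$ to $q$. This gives $2n-7$ breakpoints, which exceeds $n-1$ when $n\ge7$.

### 2.2 The algorithm

Fix $\lambda$, and take maximum flows $f$ of $G^+$ and $g$ of $G^-$. Read them as functions on $E$: deleted arcs get zero, and the flow on a combined arc is shared among its original arcs within their capacities. Then $f$ and $g$ both lie between $0$ and $c$, both have zero excess at the ordinary nodes, and

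$$e_f(t)=\alpha,\quad e_f(u)\le0,\qquad\qquad e_g(s)=-\beta,\quad e_g(u)\ge0.\tag{2}$$

Their *difference* $y$ is defined on an auxiliary digraph. An arc $(v,w)\in E$ with $f>g$ gives a *forward* arc $(v,w)$ carrying $f-g$. An arc $(v,w)\in E$ with $f<g$ gives a *backward* arc $(w,v)$ carrying $g-f$. Thus $y\ge0$ and $e_y=e_f-e_g$.

Reversing all arcs and exchanging $s$ with $t$ exchanges $G^+$ with $G^-$, $f$ with $g$, and $\alpha$ with $\beta$. It is therefore enough to describe the following step when $\beta\le\alpha$. Otherwise we perform it on the reversed network.

(*merging step*) Apply Lemma 1.1 to $y$ with $\delta=e_g(u)$, obtaining $p$. Starting from $g$, add $p$ on the arcs of $G$ that gave forward arcs and subtract it on those that gave backward arcs. Call the result $x$.

**Parametric algorithm.** Start the algorithm of Theorem 1.1 on $G^+$ and on $G^-$. For $i=1,\dots,h$:

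1. advance both runs to $\lambda_i$, and copy out $f$ and $g$;
2. perform the merging step, and return $x$ together with the minimum cut given by (1).

### 2.3 Correctness

**Theorem 2.2.** *For any nonnegative capacities, the merging step is well defined and $x$ is a maximum flow of $G$.*

**Proof:** Assume $\beta\le\alpha$, and let $(X,Y)$ be a cut of capacity $\beta$ with $u\in Y$. The only node of $X$ at which $f$ can have nonzero excess is $s$. So $-e_f(s)$ is the net amount that $f$ sends out of $X$, which is at most $\beta$. Also, the excesses of $g$ sum to zero, so $e_g(t)=\beta-\delta$. By (2), $\delta\ge0$ and

$$e_y(s)=e_f(s)+\beta\ge0,\qquad e_y(t)=\alpha-(\beta-\delta)\ge\delta.$$

At the ordinary nodes $e_y=0$. Hence $y$ is a preflow from $u$, and Lemma 1.1 applies.

Since $0\le p\le y$, on every arc $x$ lies between $g$ and $f$, so $0\le x\le c$. Since $e_x=e_g+e_p$, the excess of $x$ is zero at the ordinary nodes, $\delta-\delta=0$ at $u$, and $-\beta$ at $s$. Thus $x$ is a flow of value $\beta=c(X,Y)$, and it is maximum. □

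### 2.4 Running time

**Theorem 2.3.** *For the networks defined at the beginning of Section 2, maximum flows and minimum cuts for $O(n)$ increasing parameter values, given on-line, can be computed in $O(nm\log(n^2/m))$ time, and hence in $O(nm\log n)$ time.*

**Proof:** The output is correct by (1) and Theorem 2.2. The merging step works on copies and never affects the two runs, so Theorem 1.1 bounds their total cost. Each of the $O(n)$ parameter values needs a further $O(m)$ time and one call of Lemma 1.1. Initializing the table takes $O(n^2)=O(nm)$ time. □

Theorem 2.2 makes no use of monotonicity. This gives two extensions, the first of which includes the networks of Arai et al.

**Corollary 2.2.** *The bound of Theorem 2.3 also holds if the capacities of the arcs incident to $u$ are all nondecreasing, or all nonincreasing, and every other capacity is constant.*

**Proof:** One of $G^+$ and $G^-$ is monotone. The other becomes monotone when its arcs are reversed and its source and sink are exchanged. So Theorem 1.1 again supplies $f$ and $g$. □

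**Corollary 2.3.** *Let $U\subseteq V\setminus\{s,t\}$ have $k$ nodes, and put $T=U\cup\{s,t\}$. Suppose that the capacities are nondecreasing on the arcs from $T$ to $V\setminus T$, nonincreasing on the arcs from $V\setminus T$ to $T$, and constant on the arcs within $V\setminus T$. Then the parametric maximum flow problem can be solved in $O(2^k nm\log(n^2/m))$ time.*

**Proof:** For $k=0$ this is Theorem 1.1. Otherwise choose $u\in U$. The networks $G^+$ and $G^-$ satisfy the hypothesis with $U\setminus\{u\}$ in place of $U$. Solve them recursively and merge their flows by Theorem 2.2. Altogether there are $2^k$ runs on monotone networks and $2^k-1$ merging steps per parameter value. □

## 3 Conclusion

A maximum flow of a network can be recovered in $O(m\log(n^2/m))$ time from maximum flows of the two networks obtained by contracting a node into the source and into the sink. Scutellà's theorem therefore follows from two unchanged runs of the algorithm of Gallo et al., with the same time bound as for monotone networks. Replacing $\lambda$ by $-\lambda$ covers decreasing parameter values under the opposite monotonicity assumptions.

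Scutellà also asked about several critical nodes, and about other patterns of variation at one node. Corollary 2.3 answers the first question for a fixed number of critical nodes of her type. Corollary 2.2 covers her example of decreasing capacities at $u$ when all other capacities are constant. We do not treat that example when the source and sink capacities vary as well.
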